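\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{Learned Rank Models for Random-Order Quantile Approximation
Below the Sampling Error, with Nearly Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantile sketch reads $n$ keys once and estimates the rank of every query point.
With about $m$ words it can guarantee error $L=n/m$, and sketches that interpolate often do much better when the rank function has a simple shape.
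We determine how much better one can do when the keys arrive in random order.
Fix any family of $2^m$ models, such as a class of learned indexes, and let $\eta$ be the maximum rank error of its best member on the data.
For integer keys and known $n$, we give a sketch of $\Ot(m)$ bits whose error is at most $L$ in every order.
In random order its error is, with high probability, at most
\[
\eta+\min\bigl\{\sqrt L,\ ((\eta+1)^2L)^{1/3}\bigr\}.
\]
For small $\eta$ this is polynomially below $\sqrt L$, the sampling error inside a single bucket of $L$ keys.
We prove that the bound is optimal up to polylogarithmic factors for $C\log n\le\eta\le L$, already for piecewise-linear models with five pieces.
We also obtain nearly matching bounds for streams shuffled in pages of at most $\eta/(C\log n)$ keys.
Our results concern space: the sketch searches the model family exhaustively.
\end{abstract}

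\section{Introduction}

Approximating the ranks of a data set in one pass is a basic task in streaming algorithms and in database systems.
The input is a stream of $n$ keys, and the \emph{rank} $R(q)$ counts the keys that are at most $q$.
A sketch produces an estimate $\hat R$, and its \emph{error} is $\max_q|\hat R(q)-R(q)|$.

The worst case is well understood.
The sketches of Greenwald and Khanna~\cite{gk}, of Karnin, Lang, and Liberty (KLL)~\cite{kll}, and of Gupta, Singhal, and Wu~\cite{gsw} reach error $n/m$ with $m$ words, up to logarithmic factors.
No summary of that size can do substantially better on all data sets, whatever the order of arrival.

Practitioners often obtain much smaller errors by interpolating.
The t-digest~\cite{dunning} does so without a worst-case guarantee~\cite{cmrv}.
Schiefer, Chen, Indyk, Narayanan, Silwal, and Wagner~\cite{source} placed a learned piecewise-linear function inside the KLL sketch, and SplineSketch~\cite{spline} uses cubic splines.
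Both retain a guarantee close to $n/m$, but their gains over it are empirical.
The experiments in~\cite{source} also show that the benefit of interpolation can depend strongly on the order of the stream.

A natural benchmark for these gains is a \emph{learned index}~\cite{kraska}, a small model fitted offline to the rank function.
Such models can be built in one pass over sorted data~\cite{pgm,radix}.
As Schiefer et al.\ point out, however, learned indexes do not give quantile sketches, because training them on an unsorted stream takes too much memory or too many passes.
This leaves a quantitative question.
If some small model has error $\eta$ on the data, what error can a one-pass sketch of similar size achieve?

We study this question for a fixed data set in random order.
In that setting, Guha and McGregor~\cite{gm} find a single quantile with rank error $\Ot(\sqrt n)$ in polylogarithmic space, and McGregor and Valiant~\cite{mv} improve this to $n^{1/3+o(1)}$ for the median.
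Lebeda and T\v{e}tek~\cite{lt} test in polylogarithmic space whether independent samples follow one given distribution function, at the resolution of the sampling error.
These algorithms do not recover the rank function.

\subsection{Our contributions.}

Let the keys lie in $[U]$, where $U\ge n$, and let $\Ot$ hide factors polynomial in $\log U$.
Fix any family of at most $2^m$ models, let $\eta$ be the error of its best member on the data, and put $L=n/m$.
We give a sketch of $\Ot(m)$ bits, the \emph{checkpoint sketch}, whose error is at most $L$ on every stream.
In random order its error is, with high probability, at most
\begin{equation}\label{eq:law}
\eta+\min\bigl\{\sqrt L,\ ((\eta+1)^2L)^{1/3}\bigr\}
\end{equation}
(Theorem~\ref{thm:main} and Corollary~\ref{cor:pages}).
The sketch is not told $\eta$.

We also prove that~\eqref{eq:law} is optimal up to polylogarithmic factors when $C\log n\le\eta\le L$ and the family contains the piecewise-linear models with five pieces (Theorem~\ref{thm:lower}).
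The optimal error therefore has three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c}
Error of the best offline model & Optimal one-pass error, up to polylogarithmic factors\\ \hline
$C\log n\le\eta\le L^{1/4}$ & $(\eta^2L)^{1/3}$\\
$L^{1/4}\le\eta\le L^{1/2}$ & $L^{1/2}$\\
$L^{1/2}\le\eta\le L$ & $\eta$
\end{tabular}
\end{center}
In the last regime, streaming is as accurate as offline training.
In the middle one, a better model gives no further help.
In the first, it helps again, and the error drops below $\sqrt L$, which is the uncertainty left in a bucket of $L$ keys after half of the stream has been seen.

For example, suppose that the rank function is within $\Ot(1)$ of a function with $k$ linear pieces, as it is for $k$ runs of evenly spaced timestamps with bounded jitter.
In random order, $\Ot(k)$ bits then give every rank to within $(n/k)^{1/3}$.
The earlier sketches guarantee about $n/k$.

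The upper bound needs only a deterministic mixing condition on the order.
The condition covers data that an adversary divides into pages of $B$ keys, after which only the pages are shuffled; a related model appears in~\cite{ckkp}.
For $CB\log n\le\eta\le L$, the two bounds again match up to polylogarithmic factors, at $\eta+\min\{\sqrt{BL},(\eta^2L)^{1/3}\}$.

Our main contributions are the cube-root upper bound and the lower bound that completes the trade-off.
The cube-root algorithm grows a tree of counters, as the q-digest does~\cite{qdigest}, but the tree is too large to store and exists only inside linear sketches.
Sketching dyadic counts~\cite{wang} and fitting a model to a sketch~\cite{tgik} are established techniques, and the value of refining an estimate toward the end of a random-order stream was shown in~\cite{mv}.
The $\sqrt L$ term combines two known ideas.
One, from~\cite{lt}, is to measure dyadic intervals in turn, each for a time proportional to its mass.
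The other is boosting with a median of models~\cite{hks}, with weights recomputed on the fly as in streaming versions of Clarkson's algorithm~\cite{clarkson,akz}.
The lower bound follows the approach to the needle problem in~\cite{lz,needle}.
It uses the information measure of~\cite{coin} and a Hellinger inequality of the kind in~\cite{jayram,ddpi}, applied to an instance whose rank function stays close to a line.

We assume that $n$ is known and that models can be evaluated through an oracle.
The sketch enumerates the family and the universe, and we have not optimized its logarithmic factors, so we make no claim of practical speed.
We do not determine the optimal error for pages larger than $\eta/(C\log n)$.

\section{Understanding shuffled streams}

Let $U=2^h\ge\max\{n,2\}$ and $1\le m\le n$.
We write $A\lesssim A'$ if $A\le Ch^CA'$ for an absolute constant $C$.
A \emph{model} is a function $g:[U]\to\{0,\dots,n\}$.
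We fix a family $\M$ of at most $2^m$ models and set
\[
\eta=\min_{g\in\M}\|g-R\|_\infty,\qquad L=n/m.
\]
The \emph{mass} $f(I)$ of an interval $I$ is the number of stream keys in it, counted with multiplicity.
A \emph{node} is a dyadic subinterval of $[U]$.
The nodes form a binary tree with $h+1$ levels.

To \emph{project} an estimate onto an interval is to replace it by the nearest point of that interval.
If the interval contains the true value, projection does not increase the error, and it leaves the error at most the length of the interval.

\subsection{Mixed streams.}

A \emph{window} is a set of consecutive stream positions.

\begin{definition}
Let $\lambda\ge1$ be an integer.
A stream is \emph{$\lambda$-mixed} if the following holds for every interval $I$ and every window $W$.
The number $N$ of positions of $W$ that hold a key in $I$ satisfies
\[
(N-\mu)^2\le\lambda(N+\mu),\qquad\text{where }\mu=f(I)|W|/n.
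\]
\end{definition}

Solving this quadratic inequality, which is symmetric in $N$ and $\mu$, gives
\begin{equation}\label{eq:mix}
|N-\mu|\le\sqrt{2\lambda\mu}+\lambda,\qquad
N\le2\mu+2\lambda,\qquad
\mu\le2N+2\lambda.
\end{equation}

Let $B$ divide $n$.
A stream is \emph{$B$-shuffled} if a fixed sequence of keys is cut into pages of $B$ keys and the pages arrive in uniformly random order.
Random order is the case $B=1$.

We use Bernstein's inequality in the following form.
Consider a sum of independent variables, each within $B$ of its mean, with total variance at most $\sigma^2$.
It deviates from its mean by more than $\sqrt{2\sigma^2u}+Bu$ with probability at most $2e^{-u}$.
The resulting bound for sampling with replacement also holds without replacement~\cite[Theorem~4]{hoeffding}.

\begin{lemma}\label{lem:shuffle}
A $B$-shuffled stream is $O(Bh)$-mixed with probability at least $1-1/U$.
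\end{lemma}

\begin{proof}
Fix $I$ and $W$, and let $u=\ln(2U^5)$.
The whole pages in $W$ are a sample without replacement.
Each contributes a number in $[0,B]$ to $N$, so we may take $\sigma^2=B\mu$.
The two partial pages contribute at most $2B$ to each of $N$ and $\mu$.
Thus, except with probability $U^{-5}$, the deviation $d=|N-\mu|$ is at most $\sqrt{2B\mu u}+3Bu$.

If the first summand is the larger one, then $d^2\le8Bu\mu$.
Otherwise $d\le6Bu$, and $d^2\le6Bu(N+\mu)$ because $d\le N+\mu$.
A union bound over at most $U^4$ pairs $(I,W)$ completes the proof.
\end{proof}

\subsection{Pivots and linear sketches.}

The Greenwald--Khanna (GK) sketch~\cite{gk} is deterministic.
On $w$ keys with error parameter $e>0$, it uses $\Ot(1+w/e)$ bits and estimates every rank within $e$.
Given a position $i$, it also returns a key that occupies a position within $e$ of $i$ in sorted order.

\begin{lemma}\label{lem:pivots}
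Suppose that $L\ge2\lambda$ and that the stream is $\lambda$-mixed.
Using $\Ot(m)$ bits, we can choose at most $m$ pivots after $\lambda m\le n/2$ keys so that every interval without a pivot has mass at most $8L$.
At the end of the stream we know the rank of every pivot within $\lambda$.
\end{lemma}

\begin{proof}
Run GK with error $\lambda$ on the first $\lambda m$ keys.
The pivots are the keys it returns for positions $\lambda,2\lambda,\dots,m\lambda$.
Any $3\lambda$ consecutive sorted positions include all positions within $\lambda$ of one of these multiples.
Hence an interval without a pivot contains fewer than $3\lambda$ keys of the prefix.
By~\eqref{eq:mix} it has $\mu\le8\lambda$, so its mass is at most $8L$.
For each pivot $p$, count the later keys that are at most $p$ exactly, and add the GK estimate for the prefix.
\end{proof}

We regard $0$ as an additional pivot with $R(0)=0$.
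Let $p(q)$ be the largest pivot that is at most $q$.
It remains to estimate the \emph{local rank}
\[
\rho(q)=R(q)-R(p(q))=f\bigl((p(q),q]\bigr)\le8L.
\]

The next lemma concerns vectors indexed by nodes and presented through additive updates.
In all our uses, the updates and entries are rationals of $\Ot(1)$ bits with a known common denominator.

\begin{lemma}\label{lem:linear}
There is a random linear sketch of $\Ot(m)$ bits, including its seed, with the following property.
Let a vector $x$, a radius $\sigma$, and a set of at most $2^m$ candidate vectors be fixed independently of the seed.
Suppose that some candidate is within Euclidean distance $\sigma$ of $x$.
Given $\sigma$ and access to the candidates, with probability at least $1-U^{-5}$ the sketch of $x$ yields an $\Ot(m)$-bit representation of a vector $\theta$ with
\[
\|\theta-x\|_2\le2\sigma,\qquad\|\theta-x\|_\infty\le\sigma/\sqrt m.
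\]
\end{lemma}

\begin{proof}
The linear sketch of~\cite{ams} estimates a squared Euclidean norm within a factor of $2$ with probability $0.9$, using $\Ot(1)$ bits.
Take the median of $O(m+h)$ copies.
Except with probability $U^{-5}/2$, it estimates $\|x-y\|_2^2$ within a factor of $2$ for all candidates $y$ at once.
The candidate $y$ with the smallest estimate then has $\|x-y\|_2\le2\sigma$.

A CountSketch~\cite{ccf} with $O(h)$ rows and $O(m)$ columns estimates all entries of a vector within $1/(4\sqrt m)$ times its Euclidean norm, except with probability $U^{-5}/2$.
Keep an independent CountSketch of $x$ and subtract that of $y$.
For each entry of $x$, this gives an interval of length $\sigma/\sqrt m$ that contains it.
Let $\theta$ be the entrywise projection of $y$ onto these intervals.
Both bounds follow from the properties of projection.
We represent $\theta$ by the index of $y$ and the CountSketch of $x-y$.
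\end{proof}

\section{The checkpoint sketch}\label{sec:algorithm}

The sketch has two parts that run side by side on the same pivots.
A tree of counters gives the cube-root term, and a sequence of scans gives the square-root term.
Until we combine them, we assume that $m\ge100$ and $L\ge2\lambda$.

To motivate the tree, suppose that we knew in advance a partition of $[U]$ into $n/E$ intervals of mass $E$.
The best model predicts each mass within $2\eta$, so its total squared error is about $\eta^2n/E$.
Lemma~\ref{lem:linear} then recovers each mass within about $\sqrt{\eta^2L/E}$, which equals $E$ when $E=(\eta^2L)^{1/3}$.

We do not know such a partition, and we miss the keys that pass while we learn it.
Moreover, an unexpectedly heavy interval can remain hidden by sampling noise until the stream is nearly over.
We therefore refine the partition at checkpoints that become denser toward both ends of the stream.

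\paragraph{Parameters of the tree.}
The tree is given a guess $\xi\in[\lambda,L]$, intended to be at least $\eta$.
In its description and analysis we measure mass in units of $\lambda$ keys.
That is, we divide $n$, $L$, $\eta$, $\xi$, all counts, and all models by $\lambda$, and keep their names.
Set $E=(\xi^2L)^{1/3}$ and $V=mE^2$.
Then
\begin{equation}\label{eq:params}
1\le\xi\le E\le L,\qquad L\le\xi L\le E^3,\qquad V=\xi^2n/E\le\xi n.
\end{equation}
Replace every model by its running maximum, which does not increase its error because $R$ is monotone.
Put $g(0)=0$, and regard $g$ as the nonnegative vector with entry $g(I)=g(b)-g(a)$ at the node $I=(a,b]$.

We measure time as a fraction of the stream.
For a window $W$ of length $w$, let $f_W(I)$ be the mass that arrives in $I$ during $W$, divided by $w$.
Let $J=\lceil\log_2E\rceil$.
The checkpoints are
\[
t_j=2^{j-J-2}\quad(1\le j\le J),\qquad
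t_j=1-2^{J-j}\quad(J<j\le2J),\qquad
t_{2J+1}=1.
\]
Write $s_j=1-t_j$.
Thus $t_J=1/4$ and $t_{J+1}=1/2$, while $t_1$ and $s_{2J}$ are $\Theta(1/E)$.
The checkpoints cut the stream into windows of at least $m/4$ keys, so rounding them to stream positions affects only constants.
Finally, define the nonincreasing sequence
\[
v_j=(\xi+1/t_j)\,n\quad(j\le J),\qquad v_j=V+s_jn\quad(j>J).
\]

We keep vectors $x_1,\dots,x_{2J+1}$ and $z$, defined below, in independent sketches from Lemma~\ref{lem:linear}.
The candidates for each vector are the models restricted to its coordinates.
At time $t_j$ we decode $x_j$ with radius $\Ot(\sqrt{v_j})$ and store the result $\theta_j$.
At time $1$ we decode $z$ with radius $\Ot(\sqrt V)$.
The hidden factors are the ones obtained in Section~\ref{sec:analysis}.

\paragraph{Growing the tree.}
For $j\le J$, let $x_j(I)=f_{(0,t_j]}(I)$ for every node $I$.
At step $j$, which takes place at time $t_j$, we \emph{examine} all nodes not selected earlier.
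An examined node $I$ is \emph{selected} if
\begin{equation}\label{eq:select}
\theta_j(I)>jE,
\end{equation}
and is \emph{rejected} otherwise.
Let $A_j$ be the set of nodes selected at step $j$.

For $j\le J$, each child $I$ of a node in $A_j$ is \emph{tracked} from time $a(I)=t_j$.
The root is tracked from time $0$.
A \emph{frontier node} is a node outside $A_1\cup\dots\cup A_J$ whose proper ancestors all belong to this union.
Frontier nodes are tracked and pairwise disjoint.
Every untracked node lies inside one, namely its highest ancestor outside the union.

\paragraph{Opening heavy frontier nodes.}
For $J<j\le2J+1$, let $x_j(I)=f_{(a(I),t_j]}(I)$ for every tracked node $I$.
At the steps $J<j\le2J$ we examine the frontier nodes not selected earlier, and again define $A_j$ by~\eqref{eq:select}.
A frontier node $I\in A_j$ is then \emph{opened}: we set
\[
z(I')=f_{(t_j,1]}(I')\qquad\text{for every node }I'\subseteq I.
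\]

None of these sets is stored explicitly.
When a key arrives, the vectors $\theta_j$ decoded so far determine the status of its $h+1$ ancestors, and hence the update to each sketch.
There are $O(h)$ sketches, so the tree uses $\Ot(m)$ bits on every stream.

\paragraph{Querying the tree.}
For a tracked node, we estimate its mass by $\theta_{2J+1}$.
For an untracked node inside an opened frontier node, we use the decoded value of $z$.
For every other node we use $0$.
To estimate $\rho(q)$, we split $(p(q),q]$ into at most $2h$ nodes and add their estimates.

\paragraph{Scanning between pivots.}
For the second part we return to the original units.
Set
\[
T=2h+1,\qquad \ell=\lceil8L\rceil,\qquad
\Delta=\bigl\lceil\sqrt{96\lambda hT\ell}\,\bigr\rceil,\qquad
\delta=(2h+3)\Delta.
\]
For a pivot $p$, let $G=\{q\in[U]:p(q)=p\}\setminus\{p\}$.
Its scan is the call $\textsc{Visit}([U],0,\ell)$, where $\textsc{Visit}(I,y,\beta)$ does the following.
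\begin{enumerate}
\item If $I$ is a single key or $\beta\le3\Delta$, report $y+\beta$ for every $q\in I$ with $p(q)=p$, and return.
\item Otherwise, read the next $w=\lceil8\lambda\beta n/\Delta^2\rceil$ keys.
Let $I_1,I_2$ be the left and right children of $I$, and let $N_k$ count the keys just read that lie in $I_k\cap G$.
Let $\beta_k$ be $\Delta+N_kn/w$, rounded to the nearest integer.
\item Call $\textsc{Visit}(I_1,y,\beta_1)$ and then $\textsc{Visit}(I_2,y+\beta_1,\beta_2)$.
\end{enumerate}
In a \emph{round}, the scans of all pivots run simultaneously until each has finished.
We perform $T$ consecutive rounds, starting once the pivots are chosen.
Round $i$ reports one value $y_i(q)$ for each $q\in[U]$.
These values are processed as they appear and are not kept.

\paragraph{Fitting models to the scans.}
Let $\M^+$ consist of the functions $q\mapsto g(q)-o_{p(q)}$, where $g\in\M$ and each pivot $p$ has an offset $o_p\in\{0,\dots,n\}$.
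Then $\log|\M^+|=O(mh)$.
Taking $o_p=R(p)$ shows that some member of $\M^+$ is within $\eta$ of $\rho$.

Before round $i$ we hold $g_1,\dots,g_{i-1}\in\M^+$ and a tolerance $r_i$, starting from $r_1=0$.
When $y_i(q)$ is reported, we give $q$ the weight $4^{c_i(q)}$, where
\[
c_i(q)=\bigl|\{k<i:|g_k(q)-y_i(q)|>r_i\}\bigr|.
\]
Using $\kappa=O(mh)$ weighted reservoirs, we draw $\kappa$ independent pairs $(q,y_i(q))$ with probability proportional to weight.
Let $g_i\in\M^+$ minimize the maximum error on these pairs, let $e_i$ be that error, and set $r_{i+1}=\max\{r_i,e_i\}+2\delta$.

The estimate of $\rho(q)$ is the median of $g_1(q),\dots,g_T(q)$.
If the stream ends before the last round does, the output is arbitrary.
The stacks, reservoirs, and stored models take $\Ot(m)$ bits on every stream.

\section{Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:main}
Given $n$, $U$, $\lambda$, and oracle access to a family of at most $2^m$ models, there is a one-pass sketch of $\Ot(m)$ bits whose error is at most $L=n/m$ on every stream.
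On each fixed $\lambda$-mixed stream, with probability at least $1-1/U$ its error is at most
\[
\eta+\min\bigl\{\sqrt{\lambda L},\ ((\eta+\lambda)^2L)^{1/3}\bigr\}.
\]
\end{theorem}

Applying Lemma~\ref{lem:shuffle} and increasing $m$ by a factor of $O(h^2)$ gives the following.

\begin{corollary}\label{cor:pages}
For a $B$-shuffled stream with $B$ known, the same bound holds with $B$ in place of $\lambda$, with probability at least $1-2/U$.
\end{corollary}

We analyze the tree and the scans separately and then combine them.
Throughout, the stream is fixed and $\lambda$-mixed.
Mixing holds for all intervals and windows at once, so the algorithm may choose them adaptively.

\paragraph{Analyzing the tree.}

\begin{proposition}\label{prop:tree}
If $\eta\le\xi$, then with probability at least $1-U^{-3}$ the tree and the pivots estimate every rank within $\Ot((\xi^2L)^{1/3})$.
\end{proposition}

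The bound scales linearly with the unit of mass, so we work in units of $\lambda$.
Let $g^*$ be the best model.
It satisfies $|g^*(I)-f(I)|\le2\xi$ for every node $I$.
For a window $W$ of length $w$, mixing gives, at every node,
\begin{equation}\label{eq:window}
(f_W-f)^2\le\frac{f_W+f}{w},\qquad
|f_W-f|\le\sqrt{\frac{2f}{w}}+\frac1w,\qquad
f\le2f_W+\frac2w.
\end{equation}

A long window is more accurate than this suggests.
The deviations $N-\mu$ of the three windows $(0,a]$, $(a,t]$, and $(t,1]$ sum to zero.
Applying~\eqref{eq:mix} to the first and last of them shows that
\begin{equation}\label{eq:long}
\bigl(f_{(a,t]}(I)-f(I)\bigr)^2\lesssim(a+1-t)f(I)+1
\qquad\text{if }t-a\ge1/5.
\end{equation}

We first bound the noise that comes from sketching a whole subtree.

\begin{lemma}\label{lem:subtree}
For every node $I$ and every window $W$ of length $w=\Omega(1/E)$,
\[
\sum_{I'\subseteq I}\Bigl[(f_W(I')-f(I'))^2+(g^*(I')-f(I'))^2\Bigr]
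\lesssim(\xi+1/w)(f(I)+E).
\]
\end{lemma}

\begin{proof}
The first square is at most $(f_W(I')+f(I'))/w$, and the second is at most $2\xi(g^*(I')+f(I'))$.
Each level of the subtree partitions $I$, and $f_W$, $f$, and $g^*$ are additive.
It remains to note that $f_W(I)\le2f(I)+2/w\lesssim f(I)+E$ and $g^*(I)\le f(I)+2E$.
\end{proof}

Call step $j$ \emph{accurate} if, on the coordinates of $x_j$,
\begin{equation}\label{eq:accurate}
\|\theta_j-f\|_2^2\lesssim v_j,\qquad
\|\theta_j-x_j\|_\infty\lesssim\sqrt{v_j/m}.
\end{equation}
For $j\le J$, Lemma~\ref{lem:subtree} at the root gives $\|x_j-f\|_2^2+\|g^*-f\|_2^2\lesssim v_j$.
By Lemma~\ref{lem:linear}, each of these steps is accurate except with probability $U^{-5}$.

The next lemma explains the rising threshold in~\eqref{eq:select}.
A node can be selected late only if one of two consecutive estimates of its mass was poor.

\begin{lemma}\label{lem:late}
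Suppose that steps $1,\dots,j$ are accurate, where $j\le2J$.
\begin{enumerate}
\item[(a)] Every node $I$ rejected at step $j$ has $f(I)\lesssim E+\sqrt{v_j/m}$.
\item[(b)] If $j\ge2$, then $\sum_{I\in A_j}(f(I)+E)\lesssim v_{j-1}/E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $j=O(h)$, a rejected node has $x_j(I)\lesssim E+\sqrt{v_j/m}$.
The window defining $x_j(I)$ has length $\Omega(1/E)$, so (a) follows from the last inequality of~\eqref{eq:window}.

Every $I\in A_j$ was examined and rejected at step $j-1$.
This includes the case $j=J+1$, by the definition of a frontier node.
Thus $\theta_{j-1}(I)\le(j-1)E$ and $\theta_j(I)>jE$, which imply
\[
d(I):=\max\bigl\{|\theta_{j-1}(I)-f(I)|,\ |\theta_j(I)-f(I)|\bigr\}>E/2.
\]
Consequently
\[
f(I)+E\le jE+d(I)\le(4j+2)\,d(I)^2/E.
\]
Summing over $A_j$ and using~\eqref{eq:accurate} with $v_j\le v_{j-1}$ proves (b).
\end{proof}

We can now bound the number of tracked nodes and the mass that their counters miss.

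\begin{lemma}\label{lem:tracked}
Suppose that steps $1,\dots,J$ are accurate.
\begin{enumerate}
\item[(a)] There are $\Ot(n/E)$ tracked nodes.
\item[(b)] The sum of $a(I)f(I)$ over the tracked nodes is $\Ot(V)$.
\item[(c)] Every tracked node with $f(I)\le8L$ has $a(I)f(I)\lesssim E^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $v_1\lesssim nE$.
A node of $A_1$ has either $f(I)\ge E/2$ or $|\theta_1(I)-f(I)|\ge E/2$.
At most $2(h+1)n/E$ nodes are of the first kind, and $\Ot(v_1/E^2)$ are of the second.
For $2\le j\le J$, Lemma~\ref{lem:late}(b) gives $|A_j|\lesssim v_1/E^2$.

(b) The children of nodes in $A_1$ contribute at most $t_1(h+1)n\lesssim n/E\le V$.
For $2\le j\le J$, Lemma~\ref{lem:late}(b) bounds the contribution of the children of nodes in $A_j$ by $\Ot(t_jv_{j-1}/E)$.
This is $\Ot(\xi n/E)$, and $\xi n/E\le V$.

(c) If $a(I)\le t_1$, then $a(I)f(I)\lesssim L/E\le E^2$.
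If $a(I)=t_j$ with $j\ge2$, then the parent of $I$ was rejected at step $j-1$.
Lemma~\ref{lem:late}(a) and~\eqref{eq:params} give
\[
t_jf(I)\lesssim t_j\Bigl(E+\sqrt{(\xi+1/t_{j-1})L}\Bigr)
\lesssim E+\sqrt{\xi L}\lesssim E^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Condition on the seeds of the first $J$ sketches, and suppose that these steps are accurate.
This fixes the tracked nodes and all vectors $x_j$ with $j>J$.
By~\eqref{eq:long} and Lemma~\ref{lem:tracked}(a,b), on the tracked nodes we have
\[
\|x_j-f\|_2^2\lesssim V+s_jn+n/E\lesssim v_j,\qquad
\|g^*-f\|_2^2\lesssim\xi^2n/E=V.
\]
Hence each step $j>J$ is accurate except with probability $U^{-5}$.
These bounds use only the first $J$ steps, so the logarithmic factors do not compound from one step to the next.

Now condition on these seeds as well, and suppose that all steps are accurate.
This fixes $z$.
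By Lemmas~\ref{lem:subtree} and~\ref{lem:late}(b), on the coordinates of $z$,
\[
\|z-g^*\|_2^2\lesssim\sum_{j=J+1}^{2J}\Bigl(\xi+\frac1{s_j}\Bigr)\frac{v_{j-1}}E.
\]
The term $j=J+1$ is $O(\xi\cdot\xi n/E)=O(V)$.
For larger $j$ we have $v_{j-1}=O(V+s_jn)$.
Since $\xi\le E$ and $1/s_j=O(E)$,
\[
\Bigl(\xi+\frac1{s_j}\Bigr)\frac{V+s_jn}{E}
\le\frac{\xi+1/s_j}{E}\,V+\frac{(\xi+1)n}{E}=O(V).
\]
So, except with probability $U^{-5}$, every entry of $z$ is decoded within $\Ot(\sqrt{V/m})=\Ot(E)$.

We claim that every node $I'$ with $f(I')\le8L$ is now estimated within $\Ot(E)$.
There are three cases.

If $I'$ is tracked, then $\theta_{2J+1}(I')$ is within $\Ot(E)$ of $x_{2J+1}(I')$ because $v_{2J+1}=V$.
The latter is within $\Ot(E)$ of $f(I')$ by~\eqref{eq:long} and Lemma~\ref{lem:tracked}(c).

Next, suppose that $I'$ is untracked and lies in a frontier node $I$ opened at step $j$.
By~\eqref{eq:window},
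\[
|z(I')-f(I')|\lesssim\sqrt{f(I)/s_j}+E.
\]
The node $I$ was rejected at step $j-1$, so Lemma~\ref{lem:late}(a) applies.
If $j=J+1$, it gives $f(I)/s_j\lesssim E+\sqrt{\xi L}\lesssim E^2$.
If $j>J+1$, it gives
\[
\frac{f(I)}{s_j}\lesssim\frac{E+\sqrt{s_jL}}{s_j}\lesssim E^2+\sqrt{LE}\lesssim E^2.
\]

Finally, suppose that $I'$ is untracked and its frontier node $I$ was never opened.
Then $I$ was rejected at step $2J$, so
\[
f(I')\le f(I)\lesssim E+\sqrt{E^2+L/E}\lesssim E.
\]
The estimate $0$ is therefore good enough, and the claim is proved.

A rank query uses at most $2h$ nodes, each of mass at most $8L$, and one pivot rank that is known within one unit.
The total failure probability is at most $(2J+2)U^{-5}\le U^{-3}$.
\end{proof}

\paragraph{Analyzing the scans.}
We return to the original units.

\begin{lemma}\label{lem:scan}
All $T$ rounds finish, and $\|y_i-\rho\|_\infty\le\delta$ for every round $i$.
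\end{lemma}

\begin{proof}
We claim that every call has $f(I\cap G)\le\beta$, and that every call below the root also has $\beta\le f(I\cap G)+2\Delta$.
At the root, the first inequality is Lemma~\ref{lem:pivots}.
If it holds at a call that reaches instruction 2, then $\beta>3\Delta$, and~\eqref{eq:mix} gives
\[
\Bigl|\frac{N_kn}{w}-f(I_k\cap G)\Bigr|
\le\sqrt{\frac{2\lambda\beta n}{w}}+\frac{\lambda n}{w}
\le\frac\Delta2+\frac\Delta{24}.
\]
Since $\Delta\ge16$, the error remains at most $\Delta$ after rounding.
This proves the claim for the two children.

When a value is reported for $q\in I$, the number $y$ is a sum of at most $h$ estimates.
It exceeds the mass of $G$ to the left of $I$ by an amount in $[0,2h\Delta]$.
Likewise, $\beta$ exceeds $f(I\cap G\cap[1,q])$ by an amount in $[0,3\Delta]$.
Thus $|y+\beta-\rho(q)|\le\delta$.

A call below the root that reads keys has $\beta\le3f(I\cap G)$.
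Hence the values $\beta$ of the reading calls sum to at most $3\ell$ on each of $h$ levels.
If any call reads keys, then $\Delta<\ell/3\le3n$, so $8\lambda\beta n/\Delta^2\ge1$ and $w\le16\lambda\beta n/\Delta^2$.
A scan therefore requests at most
\[
48\lambda h\ell n/\Delta^2\le n/(2T)
\]
keys.
At least $n/2$ keys remain after the pivots are chosen, so all rounds finish.
\end{proof}

\begin{proposition}\label{prop:scan}
With probability at least $1-U^{-3}$, the scans and the pivots estimate every rank within $r:=r_{T+1}+\lambda$.
Moreover, $r\le\eta+D$ for a known number $D$ with $\sqrt{\lambda L}\le D\lesssim\sqrt{\lambda L}$.
\end{proposition}

\begin{proof}
Some member of $\M^+$ is within $\eta+\delta$ of $y_i$, so $e_i\le\eta+\delta$.
By induction, $r_{T+1}\le\eta+(2T+1)\delta$.
We may take $D=(2T+1)\delta+\lambda$, since $\lambda\le\sqrt{\lambda L}$.

Condition on the rounds before round $i$, and fix $g\in\M^+$.
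Let $e$ be the largest integer for which $\{q:|g(q)-y_i(q)|\ge e\}$ has more than $1/8$ of the weight.
The sample misses this set with probability at most $(7/8)^\kappa$.
For a suitable $\kappa=O(mh)$, the sample hits it for every $g$ and in every round, except with probability $U^{-3}$.
In that event, the points with $|g_i(q)-y_i(q)|>e_i$ have at most $1/8$ of the weight in round $i$.

For the analysis, put $y_{T+1}=\rho$ and define $c_{T+1}$ accordingly.
We have $\|y_{i+1}-y_i\|_\infty\le2\delta$, so the definition of $r_{i+1}$ gives
\[
c_{i+1}(q)\le c_i(q)+\mathbf 1\bigl[|g_i(q)-y_i(q)|>e_i\bigr].
\]
The total weight starts at $U$ and grows by a factor of at most $11/8<\sqrt2$ per round.
Thus $4^{c_{T+1}(q)}\le2^{h+T/2}$, and so $c_{T+1}(q)\le h/2+T/4<T/2$.
For every $q$, more than half of the values $g_i(q)$ are within $r_{T+1}$ of $\rho(q)$, and hence so is their median.
The pivot rank adds an error of at most $\lambda$.
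\end{proof}

\paragraph{Combining the tree and the scans.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First assume that $m\ge100$ and $L\ge2\lambda$.
Run the scans, a GK sketch with error $L/2$, and one tree for each guess $\xi=\lambda,2\lambda,4\lambda,\dots$, with the last guess capped at $L$.
This takes $\Ot(m)$ bits.
With probability at least $1-1/U$, the scans and all trees with $\xi\ge\eta$ succeed.

Given a query, each tree supplies an interval centered at its estimate, with the radius from Proposition~\ref{prop:tree}.
Start from any value and project it onto these intervals in increasing order of $\xi$.
Suppose that $\eta\le L$.
The first guess with $\xi\ge\eta$ is at most $2(\eta+\lambda)$, and its interval and all later ones contain the true rank.
The resulting value therefore has error $\Ot(((\eta+\lambda)^2L)^{1/3})$.

If $r\le2D$, project this value onto the interval of radius $r$ around the estimate of the scans.
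Its error is then also at most $4D$.
If $r>2D$, use the estimate of the scans instead, which has error at most $\eta+D$.
In this case $\eta>D\ge\sqrt{\lambda L}$, so $(\eta^2L)^{1/3}\ge\sqrt{\lambda L}$.
In both cases the error is at most
\begin{equation}\label{eq:almost}
\eta+\Ot\Bigl(\min\bigl\{\sqrt{\lambda L},\ ((\eta+\lambda)^2L)^{1/3}\bigr\}\Bigr).
\end{equation}
Last, project onto the interval of radius $L/2$ around the GK estimate.
This preserves~\eqref{eq:almost} and makes the error at most $L$ on every stream.
It also establishes~\eqref{eq:almost} when $\eta>L$.

For general parameters, use the construction with $m'=\lceil Ch^C\rceil m$ in place of $m$, and put $L'=n/m'$.
The factor hidden in~\eqref{eq:almost} does not depend on $m$, so a large constant $C$ cancels it and ensures $m'\ge100$.
If $L'<2\lambda$, use only a GK sketch with error $L'/2$.
This error is at most $\min\{\lambda,L\}$, which is at most both terms in the minimum.
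\end{proof}

\section{A nearly matching lower bound}

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ for which the following holds.
Let $n\ge2$ and $S\ge1$, let $B$ divide $n$, and let $CB\log n\le\eta\le n/S$.
Consider the $B$-shuffled streams whose rank function is within $\eta$ of a piecewise-linear model with at most five pieces.
Suppose that a one-pass algorithm with $S$ bits of memory answers each fixed rank query on each such stream within $E$, with probability at least $0.9$ over the shuffle and its coins.
Then
\[
E\ge c\left(\eta+\min\left\{
\Bigl(\frac{Bn}{S\log n}\Bigr)^{1/2},\
\Bigl(\frac{\eta^2n}{S\log^2n}\Bigr)^{1/3}\right\}\right).
\]
\end{theorem}

The proof uses only $O(n^2)$ models, each with a description of $O(\log n)$ bits.
The hard instance perturbs a line as much as $\eta$ permits, and hides one large deviation among the perturbations.
We first record two lemmas.
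They are versions of the information bound in~\cite{coin} and the Hellinger inequality in~\cite{jayram}, and we include their proofs.
Information is measured in nats.

\begin{lemma}\label{lem:info}
Let a deterministic algorithm with $S$ bits of memory read independent symbols $X_1,\dots,X_n$.
Its transitions may depend on the time.
Let $M_t$ be its state after $t$ symbols, and put $\iota_{s,t}=\mathrm I(X_s;M_t\mid M_{s-1})$.
Then $\sum_{s\le t}\iota_{s,t}\le S$ for every $t$.
\end{lemma}

\begin{proof}
The state $M_s$ is determined by $(M_{s-1},X_s)$, and the later symbols are independent of this pair.
Hence $\iota_{s,t}=\mathrm H(M_t\mid M_{s-1})-\mathrm H(M_t\mid M_s)$.
The sum telescopes to $\mathrm H(M_t)\le S$.
\end{proof}

\begin{lemma}\label{lem:hellinger}
Let $P$ and $Q$ be laws of a finite Markov chain $Y_0,\dots,Y_b$ with the same initial law.
Let their transition kernels be $K_k$ and $K'_k$, where $K'_k$ vanishes wherever $K_k$ does.
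Put
\[
d_k=1-\sum_y\sqrt{K_k(Y_{k-1},y)\,K'_k(Y_{k-1},y)},\qquad
H=\Ex_P\sum_kd_k.
\]
Then $\TV(P,Q)\le0.3+860H$.
\end{lemma}

\begin{proof}
Work under $P$, and let $Z_k=\sqrt{K'_k(Y_{k-1},Y_k)/K_k(Y_{k-1},Y_k)}$.
Given the past, $Z_k$ has mean $1-d_k$, and $(Z_k-1)^2$ has mean $2d_k$.
Consider the events
\[
\sum_kd_k\le\tfrac1{20},\qquad
\sum_k(Z_k-1)^2\le\tfrac1{20},\qquad
\Bigl|\sum_k(Z_k-1+d_k)\Bigr|\le\tfrac1{20}.
\]
By Markov's inequality, the first two fail with probabilities at most $20H$ and $40H$.
The third sum is a martingale with variance at most $2H$, so that event fails with probability at most $800H$.

When all three events hold, every $Z_k$ is at least $1/2$.
The inequality $\ln z\ge(z-1)-(z-1)^2$, valid for $z\ge1/2$, gives $\sum_k\ln Z_k\ge-3/20$.
The likelihood ratio $\prod_kZ_k^2$ is then at least $0.7$.
The lemma follows because $\TV(P,Q)=\Ex_P(1-\prod_kZ_k^2)_+$.
\end{proof}

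\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat $B=1$.
For general $B$, apply that case with $n/B$, $\eta/B$, and $E/B$, and replace each key by a page of $B$ copies.

\emph{Blocks.}
For an even integer $b\le n$, divide $n$ labelled items into $k=\lfloor n/b\rfloor\ge n/(2b)$ blocks of size $b$ and a remainder.
Each item has a symbol in $\{\mathsf{stay},\mathsf{left},\mathsf{right}\}$.
According to its symbol, item $e\in[b]$ of block $i$ has the key
\[
(i-1)b+e,\qquad (i-1)b+\lceil e/2\rceil,\qquad\text{or}\qquad (i-1)b+b/2+\lceil e/2\rceil.
\]
The remaining items have the keys $kb+1,\dots,n$, whatever their symbols.
The items arrive in a uniformly random order that is independent of the symbols.
Let $q_i=(i-1)b+b/2$ be the midpoint of block $i$.

\emph{The term $\eta$.}
Let $b$ be the least even integer greater than $2E$.
If $b<\eta$, make each block all $\mathsf{left}$ or all $\mathsf{right}$ by an independent fair coin.
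The rank function is then within $b/2$ of $\min\{q,n\}$, and $R(q_i)=q_i\pm b/2$.
The final state determines each coin with probability $0.9$, so Fano's inequality gives $S\ge k/2\ge n/(4b)$.
Thus $b\ge\eta/4$ in every case.
Since $b\le2E+2$ and $C$ is large, $E\ge\eta/16$.

\emph{Hiding one block.}
Now let $b$ be the least even integer greater than $2\eta+4E$, so that $b=O(E)$.
If $b>n$, the theorem follows.
Otherwise put
\[
u=\ln(200n),\qquad p=\min\Bigl\{\frac12,\ \frac{\eta^2}{16bu}\Bigr\}.
\]
Under the distribution $P$, the symbols are independent, with probabilities $1-2p$, $p$, and $p$.
The distribution $Q_i$ is the same, except that every symbol of block $i$ is $\mathsf{left}$.

Under $P$, each key in $[n]$ has expected multiplicity $1$, so $\Ex R(q)=q$ for $q\le n$.
Only the block containing $q$ contributes randomness to $R(q)$.
It contributes $b$ independent indicators, each of variance at most $2p$.
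By Bernstein's inequality, with probability at least $0.99$ every $q\le n$ satisfies
\[
|R(q)-q|\le\sqrt{4pbu}+u\le\eta.
\]
Under $Q_i$, the same holds outside block $i$.
Inside that block, $R$ has slope exactly $2$ and then exactly $0$.
So under either distribution, with probability at least $0.99$ the rank function is within $\eta$ of a model with at most five pieces.

It follows that under $P$ the answer at $q_i$ is at most $q_i+\eta+E$ with probability at least $0.89$.
Under $Q_i$ it is at least $q_i+b/2-E>q_i+\eta+E$ with probability at least $0.89$.
Let $\omega$ consist of the order of the labelled items and all coins of the algorithm.
Averaged over $\omega$, the laws of the final state under $P$ and $Q_i$ are therefore at total variation distance at least $0.78$.

\emph{Every block requires information.}
Fix $\omega$.
The algorithm now reads the symbols $X_1,\dots,X_n$, listed in order of arrival, and is deterministic.
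Define $\iota_{s,t}$ under $P$ as in Lemma~\ref{lem:info}.

Let $\tau_1<\dots<\tau_b$ be the arrival times of block $i$, and put $\tau_{b+1}=n+1$.
The states $Y_j=M_{\tau_{j+1}-1}$, for $0\le j\le b$, form a Markov chain under both $P$ and $Q_i$, with the same initial law.
The kernel $K'_j$ under $Q_i$ is the kernel $K_j$ under $P$ conditioned on $X_{\tau_j}=\mathsf{left}$.
This event has probability $p$ and is independent of $Y_{j-1}$.
Write the mutual information as an average of divergences, and keep only the term for this event:
\[
\iota_{\tau_j,\tau_{j+1}-1}
\ge p\,\Ex_P\,\mathrm{KL}\bigl(K'_j(Y_{j-1},\cdot)\,\big\|\,K_j(Y_{j-1},\cdot)\bigr)
\ge2p\,\Ex_Pd_j.
\]
The last step uses $\mathrm{KL}\ge-2\ln(1-d_j)\ge2d_j$, which follows from Jensen's inequality.

Since $Y_b$ is the final state, Lemma~\ref{lem:hellinger} gives $\Ex_\omega H\ge0.48/860\ge1/2000$.
For a time $s$ whose item belongs to a block, let $s^+$ be the next arrival time of that block, or $n+1$ if there is none.
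Summing over the blocks, we obtain
\begin{equation}\label{eq:needed}
\Ex_\omega\sum_s\iota_{s,s^+-1}\ge\frac{kp}{1000}.
\end{equation}

\emph{The available information.}
By Lemma~\ref{lem:info}, the terms of~\eqref{eq:needed} with $s^+=n+1$ sum to at most $S$.
For $s\le t<n$, the number $\iota_{s,t}$ depends only on the coins and on the first $t$ labels in the order.
Given these, the probability that $s^+=t+1$ is at most $b/(n-t)$.
Another application of Lemma~\ref{lem:info} gives
\[
\Ex_\omega\sum_s\iota_{s,s^+-1}\le S+\sum_{t<n}\frac{b}{n-t}\,S=O(Sb\log n).
\]
Comparing this with~\eqref{eq:needed} yields $S=\Omega(np/(b^2\log n))$.
Substituting the value of $p$, we find that
\[
b=\Omega\left(\min\left\{
\Bigl(\frac{n}{S\log n}\Bigr)^{1/2},\
\Bigl(\frac{\eta^2n}{S\log^2n}\Bigr)^{1/3}\right\}\right).
\]
Together with $b=O(E)$ and $E\ge\eta/16$, this proves the theorem.
\end{proof}

The two bounds also show that some assumption on the order is needed for~\eqref{eq:law}.
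At $\eta=\sqrt L$, random order allows error $2\sqrt L$.
Pages of about $\eta/\log n$ keys already force error $L^{2/3}$, up to polylogarithmic factors.

\begin{thebibliography}{99}

\bibitem{ams}
N.~Alon, Y.~Matias, and M.~Szegedy.
The space complexity of approximating the frequency moments.
\emph{J. Comput. Syst. Sci.}, 58(1):137--147, 1999.

\bibitem{akz}
S.~Assadi, N.~Karpov, and Q.~Zhang.
Distributed and streaming linear programming in low dimensions.
In \emph{PODS}, 2019.

\bibitem{ddpi}
M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff.
Communication lower bounds for statistical estimation problems via a distributed data processing inequality.
In \emph{STOC}, 2016.

\bibitem{needle}
M.~Braverman, S.~Garg, Q.~Li, S.~Wang, D.~P. Woodruff, and J.~Zhang.
A new information complexity measure for multi-pass streaming with applications.
In \emph{STOC}, 2024. arXiv:2403.20283.

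\bibitem{coin}
M.~Braverman, S.~Garg, and D.~P. Woodruff.
The coin problem with applications to data streams.
In \emph{FOCS}, 2020.

\bibitem{ccf}
M.~Charikar, K.~Chen, and M.~Farach-Colton.
Finding frequent items in data streams.
In \emph{ICALP}, 2002.

\bibitem{ckkp}
A.~Chiplunkar, J.~Kallaugher, M.~Kapralov, and E.~Price.
Factorial lower bounds for (almost) random order streams.
In \emph{FOCS}, 2022. arXiv:2110.10091.

\bibitem{clarkson}
K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small.
\emph{J. ACM}, 42(2):488--499, 1995.

\bibitem{cmrv}
G.~Cormode, A.~Mishra, J.~Ross, and P.~Vesel\'y.
Theory meets practice at the median: a worst case comparison of relative error quantile algorithms.
In \emph{KDD}, 2021.

\bibitem{dunning}
T.~Dunning.
The t-digest: Efficient estimates of distributions.
\emph{Software Impacts}, 7:100049, 2021.

\bibitem{pgm}
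P.~Ferragina and G.~Vinciguerra.
The PGM-index: a fully-dynamic compressed learned index with provable worst-case bounds.
\emph{Proc. VLDB Endow.}, 13(8), 2020.

\bibitem{gk}
M.~Greenwald and S.~Khanna.
Space-efficient online computation of quantile summaries.
In \emph{SIGMOD}, 2001.

\bibitem{gm}
S.~Guha and A.~McGregor.
Stream order and order statistics: Quantile estimation in random-order streams.
\emph{SIAM J. Comput.}, 38(5):2044--2059, 2009.

\bibitem{gsw}
M.~Gupta, M.~Singhal, and H.~Wu.
Optimal quantile estimation: beyond the comparison model.
In \emph{FOCS}, 2024. arXiv:2404.03847.

\bibitem{hks}
S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi.
Sample compression for real-valued learners.
In \emph{ALT}, 2019.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{jayram}
T.~S. Jayram.
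Hellinger strikes back: A note on the multi-party information complexity of AND.
In \emph{APPROX-RANDOM}, 2009.

\bibitem{kll}
Z.~Karnin, K.~Lang, and E.~Liberty.
Optimal quantile approximation in streams.
In \emph{FOCS}, 2016.

\bibitem{radix}
A.~Kipf, R.~Marcus, A.~van Renen, M.~Stoian, A.~Kemper, T.~Kraska, and T.~Neumann.
RadixSpline: A single-pass learned index.
arXiv:2004.14541, 2020.

\bibitem{kraska}
T.~Kraska, A.~Beutel, E.~H. Chi, J.~Dean, and N.~Polyzotis.
The case for learned index structures.
In \emph{SIGMOD}, 2018.

\bibitem{lt}
C.~J. Lebeda and J.~T\v{e}tek.
Testing identity of distributions under Kolmogorov distance in polylogarithmic space.
arXiv:2410.22123, 2024.

\bibitem{lz}
S.~Lovett and J.~Zhang.
Streaming lower bounds and asymmetric set-disjointness.
In \emph{FOCS}, 2023.

\bibitem{spline}
A.~{\L}ukasiewicz, J.~T\v{e}tek, and P.~Vesel\'y.
SplineSketch: Even more accurate quantiles with error guarantees.
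arXiv:2504.01206, 2025.

\bibitem{mv}
A.~McGregor and P.~Valiant.
The shifting sands algorithm.
In \emph{SODA}, 2012.

\bibitem{source}
N.~Schiefer, J.~Y. Chen, P.~Indyk, S.~Narayanan, S.~Silwal, and T.~Wagner.
Learned interpolation for better streaming quantile approximation with worst-case guarantees.
arXiv:2304.07652, 2023.

\bibitem{qdigest}
N.~Shrivastava, C.~Buragohain, D.~Agrawal, and S.~Suri.
Medians and beyond: New aggregation techniques for sensor networks.
In \emph{SenSys}, 2004.

\bibitem{tgik}
N.~Thaper, S.~Guha, P.~Indyk, and N.~Koudas.
Dynamic multidimensional histograms.
In \emph{SIGMOD}, 2002.

\bibitem{wang}
L.~Wang, G.~Luo, K.~Yi, and G.~Cormode.
Quantiles over data streams: An experimental study.
In \emph{SIGMOD}, 2013.

\end{thebibliography}

\end{document}
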